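# Uncapacitated Lot-Sizing with Minimum Order Quantities and Linear Costs: A Dichotomy for Hereditary Order Patterns and a SETH-Tight Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In lot-sizing with minimum order quantities, each period produces either nothing or at least a prescribed amount. We consider linear costs, no capacities and no backlogging. This case is known to be polynomial if, after dominated periods are removed, unit costs and minimum order quantities are both non-increasing. We determine how far this assumption can be relaxed.

We first define a conflict number $\kappa$, which is zero in the known case. For every fixed $k\ge1$, we solve instances with $\kappa\le k$ in $O(T^{k+1}\log T\log U)$ arithmetic operations, where $T$ is the horizon and $U$ bounds the integer data. We then show that the problem can simulate Boolean circuits. It follows that the exponent $k+1$ is optimal under the Strong Exponential Time Hypothesis (SETH), that the decision problem is W[P]-complete in $\kappa$, and that the known case is P-complete. Finally, a hereditary class of order patterns without dominated periods is NP-hard if it contains one of four explicit families, and polynomial otherwise.

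## 1 Introduction

The lot-sizing problem of Wagner and Whitin (1958) asks for a cheapest plan that meets known demands over $T$ periods. Bounds on the production quantities make it hard, and much work has gone into finding the assumptions under which it remains tractable. For upper bounds, Bitran and Yanasse (1982) classified many cases by whether each data sequence is constant, monotone or arbitrary.

A minimum order quantity (MOQ) is a lower bound that applies whenever production is positive. Most polynomial algorithms for MOQ's restrict the values of the bounds. Okhrin and Richter (2011) and Hellion et al. (2012) treat a constant MOQ and a constant capacity. Koca et al. (2014) allow a fixed number of stationary breakpoints, and Papadopoulos (2026) solves that model faster by matrix searching. Mehiri et al. (2026) obtain a general sufficient condition, under which the sums of the bounds lie on a grid of polynomial size.

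The manuscript *Single Item Lot-Sizing Problem with Minimum Order Quantity*, cited below as [S], contains a polynomial case of a different kind. Its Section 3.2 solves the uncapacitated problem with linear costs in $O(T^4)$ time under a condition called Assumption A2. This condition restricts only the relative order of the unit costs and of the MOQ's, so the MOQ's may have exponentially many sums. Park and Klabjan (2015) give a related algorithm for non-increasing costs and MOQ's with a constant capacity. These two works are the closest to ours.

We ask how much of Assumption A2 is needed. For linear costs without capacities or backlogging, we obtain three results.

1. A conflict number $\kappa$ measures the violation of A2. For fixed $k\ge1$, instances with $\kappa\le k$ are solvable in $O(T^{k+1}\log T\log U)$ arithmetic operations (Proposition 1).
2. Under SETH, time $T^{k+1-\epsilon}(\log U)^{O(1)}$ is impossible for these instances, even with non-increasing MOQ's. The decision problem is W[P]-complete in $\kappa$, and P-complete under A2 (Proposition 2).
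3. Among hereditary classes of order patterns without dominated periods, those with bounded $\kappa$ are the only polynomial ones, unless P = NP. Four families of patterns account for all the hard classes (Proposition 3).

We know of no earlier result of these kinds for MOQ's. We claim no novelty for the NP-hardness of the unrestricted problem.

Section 2 states the model and defines $\kappa$. Section 3 gives the algorithm, and Section 4 proves the lower bounds and the dichotomy.

## 2 Problem Description and the Conflict Number

Let $D_t$ be the total demand of periods $1,\dots,t$, where $0=D_0\le D_1\le\dots\le D_T$ are integers and $D_T>0$. Period $t$ has an MOQ $l_t$ and a *price* $p_t$, both positive integers. As in [S], the price is the unit production cost plus the unit holding costs of periods $t,\dots,T$. Up to an additive constant, the model is

$$
\begin{aligned}
z^*=\min\ &\sum_{t=1}^T p_tx_t\\
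&\sum_{j=1}^t x_j\ge D_t && t=1,\dots,T\\
&x_t\in\{0\}\cup[l_t,\infty) && t=1,\dots,T.
\end{aligned}\tag{1}
$$

We assume $T\ge2$, and let $U\ge2$ bound all $p_t$, $l_t$ and $D_t$. The decision version asks whether $z^*$ is less than a given integer.

Period $j$ is *dominated* if some $i<j$ has $p_i\le p_j$ and $l_i\le l_j$. Its production can then be moved to $i$. Deleting $j$ and adding its demand to the preceding period therefore preserves $z^*$. An instance without dominated periods is *reduced*, and any instance can be reduced in $O(T^2)$ time.

A *conflict* is a pair $(a,b)$ of undominated periods with

$$p_a>p_b\qquad\text{and}\qquad l_a<l_b .$$

Thus $b$ is cheaper but requires a larger order. Either period may come first. Conflicts $(a_1,b_1),\dots,(a_k,b_k)$ form a *series* if each is entirely later and entirely cheaper than the previous one:

$$\max\{a_s,b_s\}<\min\{a_{s+1},b_{s+1}\},\qquad p_{b_s}>p_{a_{s+1}}\qquad s=1,\dots,k-1 .$$

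The *conflict number* $\kappa$ is the greatest length of a series. It can be computed in polynomial time as a longest path in an acyclic graph.

We now recall Assumption A2. Let $t_0$ be the last period of minimum price. While $t_k>1$, let $t_{k+1}$ be the last period of minimum price among $1,\dots,t_k-1$. Call these periods *records*. Assumption A2 requires that the MOQ's of the records be non-increasing in time, and that every other period have an MOQ at least that of the latest record before it.

**Claim 1.** *Assumption A2 implies $\kappa=0$. If the prices are distinct, the converse also holds.*

*Proof.* Under A2, every period that is not a record is dominated by the preceding record. Prices and MOQ's are non-increasing along the records, so there is no conflict.

Now let the prices be distinct and $\kappa=0$. The records are undominated, so their MOQ's are non-increasing. Let $j$ be another period and $t$ the latest record before it. Choose an undominated $i\le j$ with $l_i\le l_j$. Either $i=t$, or $p_i>p_t$ and $(i,t)$ is not a conflict. In both cases $l_t\le l_i\le l_j$. □

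Between the two periods of a conflict, the price or the MOQ must rise. Hence $\kappa$ is at most the number of periods in which one of them rises. It can be much smaller. Suppose the periods are shared in any way among $k+1$ suppliers with disjoint price ranges, each of whom has non-increasing prices and MOQ's. Every conflict of a series then passes to a cheaper supplier, so $\kappa\le k$.

## 3 Polynomially Solvable Cases

We first describe the structure of an optimal plan, and then give a dynamic program. In this section the instance is reduced.

### 3.1 Structure of an Optimal Plan

Let $\tau(X)$ be the first period $t$ with $D_t>X$, or $T+1$ if there is none. Let $\nu(j)$ be the first period $t>j$ with $p_t\le p_j$ and $l_t\le l_j$, or $\infty$ if there is none.

**Claim 2.** *There is an optimal plan, with production periods $i_1<\dots<i_r$ and cumulative quantities $0=X_0<X_1<\dots<X_r$, such that*

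*(a) $p_{i_1}>\dots>p_{i_r}$ and $X_{r-1}<D_T$;*

*(b) $\tau(X_{s-1})<i_{s+1}\le\tau(X_s)<\nu(i_{s+1})$ for $1\le s<r$;*

*(c) $X_s=X_{s-1}+l_{i_s}$ or $X_s=D_{i_{s+1}-1}$ for $1\le s\le r$, where $i_{r+1}=T+1$.*

*Proof.* Among the optimal plans with the fewest production periods, choose one that maximizes $\sum_s i_s$.

(a) If $p_{i_s}\le p_{i_{s+1}}$, we could add lot $s+1$ to lot $s$. If $X_{r-1}\ge D_T$, we could drop the last lot.

(b) The middle inequality follows from feasibility. If $i_{s+1}\le\tau(X_{s-1})$, we could add lot $s$ to lot $s+1$ and lower the cost. If $\nu(i_{s+1})\le\tau(X_s)$, we could move lot $s+1$ to period $\nu(i_{s+1})$ at no extra cost. This would remove a production period or increase $\sum_s i_s$.

(c) If neither equality holds, lot $s$ can be reduced slightly. For $s<r$ we add the same amount to lot $s+1$. The plan stays feasible and becomes cheaper. □

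We now define a network. A node $(i,X)$ means that cumulative production is $X$ after a lot of exactly $l_i$ units in period $i$.

- **Roots.** The roots are $(j,D_{j-1}+l_j)$ for $j=1,\dots,T$. Only nodes reachable from a root are included.
- **Arcs.** The *window* of a node $(i,X)$ with $X<D_T$ consists of the periods $j$ with $\tau(X-l_i)<j\le\tau(X)$. A period $j$ in the window is a *successor* if $p_j<p_i$ and $\nu(j)>\tau(X)$. Each successor $j$ gives an arc to $(j,X+l_j)$.

Every node satisfies $X\le2U$ and $i\le\tau(X-l_i)$. Hence arcs lead to later periods. Along a path, the windows are disjoint and increasing.

Let $j<j'$ be successors of one node. Period $j$ does not dominate $j'$, and $j'<\nu(j)$. The two therefore form a conflict, in one order or the other. We call the arc to the successor of highest price the *main arc*, and the others *side arcs*.

**Claim 3.** *The total number $N$ of roots and side arcs is at most $T^{\kappa+1}$.*

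*Proof.* If a side arc enters period $b$ and the main arc of the same node enters period $a$, then $(a,b)$ is a conflict in that node's window. Both prices are below the price of the node's own period. Since windows increase and prices decrease along a path, the conflicts of its side arcs form a series. Thus a path has at most $\kappa$ side arcs.

For each side arc, fix a path that starts at a root and ends with this arc. Let $B$ consist of the period of the root and the periods entered by side arcs. The set $B$ determines the path. We start at the root of period $\min B$. If the current window contains an element of $B$, we take the side arc to it, and otherwise we take the main arc. We stop on entering $\max B$.

Roots correspond to singletons $B$. Hence $N$ is at most the number of nonempty sets of at most $\kappa+1$ periods, which is at most $T^{\kappa+1}$. □

### 3.2 Dynamic Programming Algorithm

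For each period $i$ we keep a set $S_i$ of points $(X,c)$, where $c$ is a cost of reaching node $(i,X)$. If two points of a set have the same key $X$, only the cheaper is kept. Initially all sets are empty. For $v=0,\dots,T$, we set $F(v)=0$ if $D_v=0$ and $F(v)=\infty$ otherwise. For $i=1,\dots,T$ we do the following.

**Step 1.** If $F(i-1)<\infty$, insert $(D_{i-1}+l_i,\ F(i-1)+p_il_i)$ into $S_i$.

**Step 2.** While $S_i$ has neighboring points $(X,c)$ and $(X',c')$ with $X<X'$ and $c'-c>p_i(X'-X)$, delete $(X',c')$.

**Step 3.** For $v=i,\dots,T$, find the point $(X,c)\in S_i$ with the largest $X\le D_v$, if any. Set $F(v)=\min\{F(v),\,c+p_i(D_v-X)\}$.

**Step 4.** For each point with $X\ge D_T$, set $F(T)=\min\{F(T),c\}$. For each other point and each successor $j$ of $(i,X)$, put $(X+l_j,\ c+p_jl_j)$ into $S_j$.

**Claim 4.** *The algorithm ends with $F(T)=z^*$.*

*Proof.* Call a list of lots *valid* if every lot respects the MOQ of its period and is placed no later than $\tau(X)$, where $X$ is the total of the preceding lots. A valid list with total at least $D_T$ gives a feasible plan, because all the lots needed to reach $D_t$ are placed by period $t$.

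By induction, every point of $S_i$ gives the total and the cost of a valid list whose last lot is in period $i$. Likewise, a finite $F(v)$ is the cost of a valid list with total $D_v$, or at least $D_T$ if $v=T$. Thus $F(T)\ge z^*$.

For the reverse inequality, take the plan of Claim 2. Let $C_s$ be the cost of its first $s$ lots, and let

$$P_s=(X_{s-1}+l_{i_s},\ C_{s-1}+p_{i_s}l_{i_s}).$$

No valid list ending in period $i_s$ reaches the total of $P_s$ at lower cost. Otherwise we could enlarge its last lot to reach $X_s$, append lots $s+1,\dots,r$, and beat $z^*$. Consequently, once $P_s$ is in $S_{i_s}$, it is neither displaced by a cheaper point nor deleted in Step 2.

Step 1 inserts $P_1$, since $D_{i_1-1}=0$. Suppose $P_s\in S_{i_s}$.

*Case 1.* We have $X_s=X_{s-1}+l_{i_s}$. If $s<r$, Step 4 produces $P_{s+1}$ by Claim 2(a) and (b). If $s=r$, it gives $F(T)\le C_r$.

*Case 2.* Otherwise $X_s=D_v$ for $v=i_{s+1}-1$. After Step 2, the quantity $c-p_{i_s}X$ is non-increasing in $X$ on $S_{i_s}$. Step 3 therefore gives $F(v)\le C_s$. If $s<r$, Step 1 later inserts $P_{s+1}$.

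By induction, $F(T)\le C_r=z^*$. □

**Proposition 1.** *The value $z^*$ of (1) can be computed with $O\big((\kappa+1)(T^{\kappa+1}+T^2)\log T\log U\big)$ arithmetic operations.*

*Proof.* We store each set in a balanced search tree ordered by $X$, with translations applied lazily. Each subtree records its first point, its last point, and the largest slope between neighbors, which translation does not change. Searching, inserting, deleting, translating, splitting, concatenating and finding a pair for Step 2 then take logarithmic time.

In Step 4 we split $S_i$ at the values $D_t$ and $D_t+l_i$. All points in one of the resulting $O(T)$ pieces have the same successors. Each period is a successor on an interval of pieces, so a sweep maintains the successors, sorted by price, in $O(T\log T)$ time.

Along side arcs, we copy and insert points one at a time. We then translate the whole piece and merge it into the set of its main successor. Points without successors are read and deleted.

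New points arise only from roots and side arcs. There are thus at most $N$ insertions and $N$ deletions. There are also $O(T^2)$ merges and $O(T^2)$ other tree operations.

For the merges we use the segment method analyzed by Farach and Thorup (1998); see also Bille et al. (2019). We repeat their potential argument because we also delete points. Each round compares the smallest keys of the two sets. If they are equal, it deletes the more expensive point. Otherwise it splits off all keys below the larger of the two and appends them to the output. An exhausted set has smallest key $\infty$.

Suppose the output consists of $n$ maximal segments, taken alternately from the two sets. Every appending round ends a segment or is followed by a deletion. The merge thus takes at most $n$ rounds, plus two for each deletion.

Let $\Phi\ge0$ be the sum of $\log_2(X'-X)$ over all neighboring keys in all current sets. Splits and translations do not increase $\Phi$. An insertion or a deletion increases it by at most $\log_2(2U)$. We account for the deletions of a merge before the merge itself.

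Let $n\ge2$, and let $\gamma_1,\dots,\gamma_{n-1}$ be the gaps between consecutive segments. Before the merge, segments $q$ and $q+2$ were neighbors at distance at least $\gamma_q+\gamma_{q+1}\ge2\sqrt{\gamma_q\gamma_{q+1}}$. The merge therefore changes $\Phi$ by at most

$$\sum_{q=1}^{n-1}\log_2\gamma_q-\sum_{q=1}^{n-2}\Big(1+\tfrac12\log_2\gamma_q+\tfrac12\log_2\gamma_{q+1}\Big)\le\log_2(2U)+2-n .$$

Summing over all merges gives $O((N+T^2)\log U)$ rounds. Each tree operation costs $O(\log N)$, and Claim 3 completes the proof. □

## 4 Lower Bounds

Karloff and Ruzzo (1989) proved that the iterated mod problem and the superincreasing knapsack problem are P-complete. They store the wires of a circuit in the digits of an integer, which is then processed from the leading digit down. We borrow this encoding. We also use the standard device of splitting the variables of a satisfiability problem into blocks and listing the assignments of each block (Williams, 2005).

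Two further difficulties arise in lot-sizing. A plan may exceed an MOQ, and so alter the stored digits. In addition, the intermediate values of a computation affect the cost far more than its output does. Our prices make all correct computations cost the same, apart from one unit for the output, and make altering the digits unprofitable.

### 4.1 Preliminaries

A *program* has stages $s=1,\dots,m$ with integer *rates* $H_1>\dots>H_m\ge1$, and an integer target $\theta^*\ge0$. Each stage has a nonempty list of *options* $(\theta,w,e)$. These are triples of nonnegative integers, called the threshold, the increment and the charge. Thresholds are non-decreasing along each list, and those of stage 1 are zero.

A *run* starts in state $y_0=0$. In stage $s$ it chooses an option with $\theta\le y_{s-1}$ and a real *surplus* $\sigma_s\ge0$. It moves to $y_s=y_{s-1}+w+\sigma_s$ and pays $e+H_s(w+\sigma_s)$. It must end with $y_m\ge\theta^*$.

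Given a program, an integer budget $K\ge1$ and integer offsets $\delta_1,\dots,\delta_m\ge0$, we build an instance of (1). Let $R$ be the largest of $K$, $\theta^*$, the offsets and the entries of the options. Put

$$M=2R^2+1,\qquad M_s=M+\delta_s,\qquad Q_s=M_1+\dots+M_s,\qquad Q_0=0 .$$

There is one period for each option, in the order of the stages and their lists. If period $t$ belongs to option $(\theta,w,e)$ of stage $s$, we set

$$l_t=M_s+w,\qquad p_t=MH_s+e,\qquad D_{t-1}=Q_{s-1}+\theta. \tag{2}$$

Finally, $D_T=Q_m+\theta^*$. Since $M>R$, the $D_t$ are non-decreasing, and every price in a stage exceeds every price in later stages.

**Claim 5.** *Let $L=M\big(K+1+\sum_sH_sM_s\big)$. If some run costs at most $K$, then $z^*<L$. If every run costs at least $K+1$, then $z^*\ge L$.*

*Proof.* For a feasible plan, let $y_s\ge0$ be the production of the first $s$ stages minus $Q_s$. Let $e_t$ be the charge of period $t$. Then

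$$\frac1M\sum_tp_tx_t-\sum_sH_sM_s=\sum_sH_s(y_s-y_{s-1})+\sum_t\frac{e_tx_t}{M}. \tag{3}$$

The plan costs less than $L$ exactly when (3) is less than $K+1$.

Take a run of cost at most $K$. In each stage $s$, produce $M_s+w+\sigma_s$ in the period of the chosen option. The threshold and target conditions make this plan feasible. The chosen charges sum to at most $K$, and every lot is at most $M+2R$. Hence (3) exceeds the cost of the run by at most $2RK/M<1$.

Conversely, take a feasible plan for which (3) is less than $K+1$. With $H_{m+1}=0$, we have

$$\sum_sH_s(y_s-y_{s-1})=\sum_s(H_s-H_{s+1})y_s\ge\max_sy_s .$$

Thus $y_s<K+1\le M$ for all $s$. The production $M_s+y_s-y_{s-1}$ of each stage is therefore positive.

Let $t$ be the first production period of stage $s$, and let $(\theta,w,e)$ be its option. The constraint for $D_{t-1}$ gives $y_{s-1}\ge\theta$. The inequality $x_t\ge M_s+w$ gives $y_s-y_{s-1}\ge w$ and $ex_t/M\ge e$. Also $y_m\ge\theta^*$. These options define a run whose cost is at most (3), and so less than $K+1$. □

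### 4.2 Simulating a Circuit

We consider circuits with nodes $1,\dots,G$. The first nodes are inputs. Every other node is a gate computing the NOR of two earlier, not necessarily distinct, nodes. Gate $G$ is the output. We write $q\to r$ for a wire, and sums over wires count multiplicity.

**Claim 6.** *Let the inputs of a circuit be partitioned into nonempty blocks $0,\dots,k$, and let $A_i$ be a nonempty list of distinct assignments to block $i$. One can construct in logarithmic space an instance of (1) and an integer $L$ such that*

*(a) $z^*<L$ if and only if the circuit accepts some member of $A_0\times\dots\times A_k$;*

*(b) $T=1+\sum_i|A_i|+3G$, and all numbers have $O(G)$ bits;*

*(c) the MOQ's are non-increasing and $\kappa\le k$. If $k=0$, the prices are also non-increasing.*

*Proof.* Put

$$g_q=8^{G-q},\qquad h_q=16^{G-q},\qquad \mu_q=2h_qg_q .$$

Summing geometric series gives

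$$2\sum_{r>q}g_r<\frac{g_q}{2},\qquad 3\sum_{r\ge q}\mu_r+1\le4\mu_q,\qquad \sum_r\mu_r<128^G. \tag{4}$$

For an assignment $u$ to a block, let $g(u)$ and $\mu(u)$ be the sums of $g_q$ and of $\mu_q$ over the inputs that $u$ sets to 1. For $z\in\{0,1,2\}$, let $v_q(z)=[z\ge1]$ if $q$ is an input and $v_q(z)=[z=0]$ if $q$ is a gate. Brackets denote indicators.

*The program.* There are $m=k+2+G$ stages, and $\theta^*=0$. For $s\le k+2$ the rate is $H_s=128^G+k+2-s$. Let $Z=8^GH_1$.

- Stage 1 has the single option $(0,0,0)$.
- Stage 2 has an option $\big(g(u),\,0,\,Z+\mu(u)-H_1g(u)\big)$ for each $u\in A_0$, listed by increasing $g(u)$.
- For $i=1,\dots,k$, stage $i+2$ has an option $\big(0,\,g(u),\,Z+\mu(u)-H_{i+2}g(u)\big)$ for each $u\in A_i$, listed by decreasing $g(u)$.
- Stage $k+2+q$, the *stage of node $q$*, has rate $h_q$ and three options $z=0,1,2$.

The thresholds and increments of these three options are

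$$\theta_q(z)=2\sum_{r<q}g_r+zg_q,\qquad w_q(z)=(2-z)g_q+v_q(z)\sum_{q\to r}g_r .$$

Their charges $e_q(z)$ are defined by

$$e_q(z)+h_qw_q(z)=(3-z)\mu_q+v_q(z)\sum_{q\to r}\mu_r+[q=G,\ z\ge1]. \tag{5}$$

We apply (2) with $\delta_s=(m-s)8^G$ and $K=(k+1)Z+3\sum_q\mu_q$, and take $L$ from Claim 5. Part (b) is immediate. The construction uses only sums, products and sorting of integers, and can be carried out in logarithmic space.

*Monotonicity.* Equation (5) gives

$$e_q(z)=(4-z)h_qg_q-v_q(z)\sum_{q\to r}(h_q-2h_r)g_r+[q=G,\ z\ge1].$$

By (4), the sum lies in $[0,h_qg_q/2)$. For $q=G$ the three charges are $4,4,3$. Thus every $e_q$ is nonnegative and non-increasing in $z$. By (4), so is every $w_q$.

In stages $2,\dots,k+2$ the charges are nonnegative by the choice of $Z$. They strictly decrease as $g(u)$ increases, since the rates exceed every $\mu(u)$.

In every stage the increments are non-increasing and less than $8^G$. Hence the MOQ's are non-increasing over the whole horizon. The prices are non-increasing except within stages $3,\dots,k+2$, where they increase. Every conflict therefore lies within one of these $k$ stages. Two conflicts of a series cannot lie in the same one, since the later conflict must be cheaper. This proves (c).

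*Honest runs.* Fix $u_i\in A_i$ for all $i$. For an input $q$, let $z_q$ be its bit. For a gate $q$, let $z_q$ be the number of incoming wires that carry 1. Then $v_q(z_q)$ is the value of node $q$.

The *honest run* takes surplus $g(u_0)$ in stage 1 and no other surplus. It uses option $u_i$ in stage $i+2$, and option $z_q$ in the stage of node $q$. By induction, its state before the stage of node $q$ is

$$2\sum_{r<q}g_r+z_qg_q+\sum_{r>q}\zeta_rg_r .$$

Here $\zeta_r\in\{0,1,2\}$ is the bit of input $r$, or the number of wires that carry 1 into gate $r$ from nodes before $q$. By (4), this state lies in

$$\big[\theta_q(z_q),\ \theta_q(z_q)+g_q/2\big). \tag{6}$$

In particular, the honest run meets all its thresholds.

Its first $k+2$ stages cost $(k+1)Z+\sum_{q\text{ input}}z_q\mu_q$. We add (5) over all nodes and use

$$\sum_qv_q(z_q)\sum_{q\to r}\mu_r=\sum_{r\text{ gate}}z_r\mu_r .$$

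All terms $z_q\mu_q$ cancel, and the total is $K+[z_G\ge1]$. The honest run thus costs $K$ if the circuit accepts, and $K+1$ otherwise.

At most $z_r$ wires carry 1 into a gate $r$ from nodes $q,\dots,G$. So the stages of these nodes cost at most $3\sum_{r\ge q}\mu_r+[z_G\ge1]$. Before the stage of node $q$, the honest run has therefore paid at least

$$K-3\sum_{r\ge q}\mu_r\ \ge\ K+1-4\mu_q. \tag{7}$$

*Arbitrary runs.* Suppose the circuit accepts no member of $A_0\times\dots\times A_k$, and take any run. We may assume that in each node stage it uses the last option whose threshold it meets. Indeed, we can switch to that option and add the difference of the increments to the surplus. This preserves the state and does not increase the cost.

Let $u_0,\dots,u_k$ be the options of the run in stages $2,\dots,k+2$, and compare it with the corresponding honest run. The threshold in stage 2 forces $\sigma_1\ge g(u_0)$. Hence every surplus is at least the honest one.

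*Case 1.* The two runs use the same options. Then our run costs at least as much as the honest run, which costs $K+1$.

*Case 2.* Their options first differ in the stage of node $q$. Our state before this stage is at least the honest state, so our run uses some $z>z_q$. By (6), it has taken more than $g_q/2$ of extra surplus in earlier stages. All earlier rates are at least $16h_q$, so this surplus costs more than $8h_qg_q=4\mu_q$. By (7), the run has already paid more than $K+1$, and later payments are nonnegative.

Thus every run costs at least $K+1$. Part (a) now follows from Claim 5. □

### 4.3 Optimality of the Exponent

We use the following notions and published results.

- Circuit evaluation is P-complete under logarithmic-space reductions (Ladner, 1975).
- SETH asserts that there is no $\eta>0$ such that, for every fixed clause width, satisfiability with $n$ variables is decidable in time $O(2^{(1-\eta)n})$ (Impagliazzo and Paturi, 2001).
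- A problem with input size $n$ and parameter $k$ is in W[P] if it can be decided in time $f(k)n^{O(1)}$ with $f(k)\log n$ nondeterministic bits, for some computable $f$. Deciding whether a circuit accepts an input with exactly $k$ ones is W[P]-complete (Flum and Grohe, 2006, Chapter 3).

**Proposition 2.** *The following statements hold for (1), even with non-increasing MOQ's.*

*(a) The decision problem is P-complete when the prices are also non-increasing, a case in which Assumption A2 holds.*

*(b) Fix $k\ge1$ and $0<\epsilon<1$. If instances with $\kappa\le k$ can be decided in time $O(T^{k+1-\epsilon}(\log U)^{O(1)})$, then satisfiability of circuits with $n$ inputs and $G$ nodes can be decided in time $2^{(1-\epsilon/(k+1))n}G^{O(1)}$. In particular, SETH fails.*

*(c) The decision problem with parameter $\kappa$ is W[P]-complete.*

*Proof.* (a) Apply Claim 6 with $k=0$ and a single assignment in $A_0$. Membership in P follows from Proposition 1.

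(b) We may assume $n>k$. Split the inputs into $k+1$ nonempty blocks of size at most $\lceil n/(k+1)\rceil$, and let $A_i$ list all assignments to block $i$. Claim 6 gives an instance with $\kappa\le k$, $T=O(2^{n/(k+1)}+G)$ and $\log U=O(G)$. It can be written down in time $TG^{O(1)}$. The assumed algorithm then decides satisfiability in the stated time.

(c) Take a circuit with $n\ge2$ inputs and an integer $k\le n$. We build a circuit of polynomial size with $k$ blocks of $\lceil\log_2n\rceil$ inputs. It checks that the blocks name $k$ distinct inputs of the given circuit, sets exactly these to 1, and evaluates that circuit. Block 0 is one unused input. Each block has at most $2n$ assignments. Claim 6 therefore gives a polynomial-time reduction with $\kappa\le k$.

For membership, reduce the instance and guess a set $B$ of at most $\kappa$ periods. Run the algorithm of Section 3.2, but send each point along only one arc. This arc leads to its earliest successor in $B$ if it has one, and is the main arc otherwise. At most $T$ points exist at any time, so the running time is polynomial. The result is never below $z^*$.

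Consider the plan of Claim 2, and let $B$ be the set of periods that it enters by side arcs in Case 1 of Claim 4. The intervals $(\tau(X_{s-1}),\tau(X_s)]$, $1\le s<r$, are disjoint and increasing, and the prices of the plan decrease. As in Claim 3, these side arcs give a series, so $|B|\le\kappa$. Each interval contains exactly one production period, so the restricted algorithm follows every arc that the plan uses. The proof of Claim 4 then gives $F(T)=z^*$. □

### 4.4 A Dichotomy for Order Patterns

A *pattern* of length $T$ is a pair $(\rho,\lambda)$ of permutations of $1,\dots,T$, which rank the prices and the MOQ's. An instance *conforms* to it if $\rho_i<\rho_j$ implies $p_i\le p_j$, and $\lambda_i<\lambda_j$ implies $l_i\le l_j$. Demands are unrestricted.

We define domination and $\kappa$ for a pattern by taking $p=\rho$ and $l=\lambda$. A period that is dominated in a pattern is dominated in every conforming instance, so we consider reduced patterns. A class of patterns is *hereditary* if it is closed under deleting periods and re-ranking those that remain.

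By Claim 1, an instance satisfying A2 conforms, after reduction, to a pattern in which both rankings decrease. The following four families of patterns of length $2n$, $n\ge1$, limit how far this class can be enlarged.

| Pattern | Price ranks | MOQ ranks |
|---|---|---|
| $\Pi^1_n$ | decreasing | increasing |
| $\Pi^2_n$ | decreasing | $2n-1,\,2n,\ 2n-3,\,2n-2,\ \dots,\ 1,\,2$ |
| $\Pi^3_n$ | decreasing | $n,\,2n,\ n-1,\,2n-1,\ \dots,\ 1,\,n+1$ |
| $\Pi^4_n$ | $2n-1,\,2n,\ 2n-3,\,2n-2,\ \dots,\ 1,\,2$ | decreasing |

**Claim 7.** *If $\kappa$ is unbounded on a hereditary class $\mathcal C$ of reduced patterns, then $\mathcal C$ contains all members of one of the four families.*

*Proof.* Fix $n$. By the pigeonhole principle and Ramsey's theorem, some pattern in $\mathcal C$ has a series of $2n$ conflicts $(a_s,b_s)$ with two properties. First, the time order of $a_s$ and $b_s$ is the same for all $s$. Second, each of the comparisons

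$$\lambda_{a_s}<\lambda_{a_{s'}},\qquad \lambda_{b_s}<\lambda_{b_{s'}},\qquad \lambda_{b_{s'}}<\lambda_{a_s}$$

has the same truth value for all $s<s'$.

*Case 1.* The first or the second comparison is true. Then the periods $a_s$, or the periods $b_s$, form $\Pi^1_n$.

*Case 2.* The third comparison is true. Then the first $n$ conflicts form $\Pi^2_n$ if $a_s<b_s$, and $\Pi^4_n$ otherwise.

*Case 3.* All three are false. Both $\lambda_{a_s}$ and $\lambda_{b_s}$ decrease in $s$, and $\lambda_{b_{2n}}>\lambda_{a_1}$. Hence $a_1,b_2,a_3,b_4,\dots,a_{2n-1},b_{2n}$ form $\Pi^3_n$.

Some family therefore meets $\mathcal C$ for infinitely many $n$. Deleting the last two periods of $\Pi^i_n$ gives $\Pi^i_{n-1}$, so the whole family lies in $\mathcal C$. □

**Claim 8.** *For each of the four families, (1) is NP-hard on the instances that conform to its members, even with distinct prices and distinct MOQ's.*

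*Proof.* We reduce from the subset sum problem with positive integers $w_1\ge\dots\ge w_n$ and target $\theta^*$. After scaling, we may assume $w_n\ge n$.

The program has $n$ stages and target $\theta^*$. Stage $s$ has rate $H_s=n+2-s\ge2$ and the two options

$$a_s=\big(0,\,0,\,(H_s-1)w_s\big),\qquad b_s=(0,\,w_s,\,0).$$

Let $K=\theta^*+\sum_s(H_s-1)w_s$. For a run, let $W$ be the sum of $w_s$ over the stages in which it uses $b_s$. The run costs

$$K+(W-\theta^*)+\sum_sH_s\sigma_s,\qquad\text{where }\sum_s\sigma_s\ge\theta^*-W .$$

If $W=\theta^*$, zero surplus gives cost $K$. If $W\ne\theta^*$, the cost is at least $K+|W-\theta^*|\ge K+1$. Claim 5 thus gives a valid reduction for any offsets, and for either order of the two options.

By (2), period $a_s$ is more expensive than period $b_s$. Their MOQ's are $M+\delta_s$ and $M+\delta_s+w_s$. The following choices produce the four patterns without ties.

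| Pattern | First option in each stage | $\delta_s$ |
|---|---|---|
| $\Pi^1_n$ | $a_s$ | $s(w_1+1)$ |
| $\Pi^2_n$ | $a_s$ | $(n-s)(w_1+1)$ |
| $\Pi^3_n$ | $a_s$ | $n-s$ |
| $\Pi^4_n$ | $b_s$ | $(n-s)(w_1+1)$ |

For $\Pi^3_n$, the inequality $w_n\ge n$ puts the MOQ of every $b_s$ above the MOQ of every $a_{s'}$. □

**Proposition 3.** *Let $\mathcal C$ be a hereditary class of reduced patterns, and restrict (1) to the instances that conform to a member of $\mathcal C$. If $\mathcal C$ contains one of the four families entirely, the problem is NP-hard. Otherwise $\kappa$ is bounded on $\mathcal C$, and the algorithm of Section 3.2 solves the problem in polynomial time.*

*Proof.* The first statement follows from Claim 8. In the other case, Claim 7 bounds $\kappa$ on $\mathcal C$. Conflicts and series are defined by strict inequalities, and no period of a reduced pattern is dominated. Every series of a conforming instance is therefore a series of its pattern. Hence $\kappa$ is bounded on the instances as well, and Proposition 1 applies. □

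## 5 Conclusion

For uncapacitated lot-sizing with MOQ's, linear costs and no backlogging, Assumption A2 of [S] can be weakened to a bounded conflict number. Among hereditary classes of reduced order patterns it can be weakened no further, unless P = NP. For every fixed bound $k\ge1$ on the conflict number, the best exponent of $T$ is exactly $k+1$ under SETH, when factors polynomial in $\log T$ and $\log U$ are ignored. For $\kappa=0$ we prove P-completeness but do not determine the exponent. We also leave open the corresponding classification with capacities or time-dependent fixed costs.

## References

[S] *Single Item Lot-Sizing Problem with Minimum Order Quantity*. Manuscript.

Bille, P., Ettienne, M. B., and Gørtz, I. L. (2019). Mergeable dictionaries with shifts. arXiv:1901.00718.

Bitran, G. R. and Yanasse, H. H. (1982). Computational complexity of the capacitated lot size problem. *Management Science*, 28:1174–1186.

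Farach, M. and Thorup, M. (1998). String matching in Lempel–Ziv compressed strings. *Algorithmica*, 20:388–404.

Flum, J. and Grohe, M. (2006). *Parameterized Complexity Theory*. Springer.

Hellion, B., Mangione, F., and Penz, B. (2012). A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. *European Journal of Operational Research*, 222:10–16. Corrigendum, 2013.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375.

Karloff, H. J. and Ruzzo, W. L. (1989). The iterated mod problem. *Information and Computation*, 80:193–204.

Koca, E., Yaman, H., and Aktürk, M. S. (2014). Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing*, 26:767–779.

Ladner, R. E. (1975). The circuit value problem is log space complete for P. *SIGACT News*, 7(1):18–20.

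Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Okhrin, I. and Richter, K. (2011). An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities. *European Journal of Operational Research*, 211:507–514.

Papadopoulos, K. (2026). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Park, Y. W. and Klabjan, D. (2015). Lot sizing with minimum order quantity. *Discrete Applied Mathematics*, 181:235–254.

Wagner, H. M. and Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5:89–96.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365.
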